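# The Maximum Principle Outside a Closed Null Set for Systems with Velocity Sets of Finite Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed time problems and autonomous time optimal problems for semilinear equations $y'=Ay+f(t,y,u)$ in a separable Banach space, with $f$ differentiable in $y$. The strongly continuous semigroup and the target set are arbitrary, and no convexity is assumed. If the velocity sets $f(t,\bar y(t),U)$ along an optimal trajectory have finite codimension, then Pontryagin's maximum principle holds with a nonzero multiplier on $[0,s]$ for every $s$ outside a closed set of measure zero. For $y'=Ay+g(y)+u$, $\|u\|\le1$, in a separable Hilbert space, with $g'$ Lipschitz on bounded sets, we determine which sets can be the set of discontinuities of a time optimal control. They are the relatively closed subsets of the open time interval in which every increasing sequence satisfies $\sum 2^{-k}\log(1/(a_{k+1}-a_k))=\infty$.

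**Key words.** Maximum principle, Point targets, Finite codimension, Time optimal controls, Brjuno condition.

## 1. Introduction

Let $A$ generate a strongly continuous semigroup $S(t)$ in a separable Banach space $E$, and let $Y$ be any subset of $E$. Our subject is the control system

$$y'(t)=Ay(t)+f(t,y(t),u(t)),\qquad y(0)=y^0,\qquad u(t)\in U, \tag{1.1}$$

under the continuity, boundedness and differentiability assumptions of Section 2. In the *fixed time problem* we minimize

$$\int_0^T f_0(t,y(t),u(t))\,dt\qquad\text{subject to}\quad y(T)\in Y. \tag{1.2}$$

In the *time optimal problem*, $f$ is independent of $t$ and $T>0$ is the least time at which a trajectory can be in $Y$. In both cases $\bar u$ denotes an optimal control and $\bar y$ its trajectory.

A *multiplier on* $[0,s]$ is a pair $(\mu,z)\in[0,\infty)\times E^*$ such that the costate

$$p'=-(A+\partial_yf(t,\bar y,\bar u))^*p-\mu\,\partial_yf_0(t,\bar y,\bar u),\qquad p(s)=z, \tag{1.3}$$

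satisfies, for almost every $t\in(0,s)$,

$$\mu f_0(t,\bar y,\bar u)+\langle p,f(t,\bar y,\bar u)\rangle=\min_{v\in U}\{\mu f_0(t,\bar y,v)+\langle p,f(t,\bar y,v)\rangle\}. \tag{1.4}$$

In the time optimal problem we set $f_0=0$ and require $\mu=0$.

The difficulty is to find a multiplier other than zero. Fattorini and Frankowska [FF] obtained one on $[0,T]$ under a finite codimension condition. For a point target this condition is checked on the reachable set of the linearized system, so it applies to equations of hyperbolic type and excludes compact semigroups in infinite dimension. The obstruction is real: even for $y'=Ay+u$, $\|u\|\le 1$, there are optimal controls with no nonzero multiplier on $[0,T]$ [F4], [F5].

We show that for a large class of systems the failure is confined to a small set of times. Call $t\in(0,T)$ *regular* if some multiplier on an interval $[0,s]$, $t<s\le T$, has $(\mu,p(t))\ne0$. The remaining points of $(0,T)$ form the *singular set* $\Sigma$, which is relatively closed.

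The main result (Theorem 4.2) is that $\Sigma$ has measure zero if the velocity set $f(t,\bar y(t),U)$ has finite codimension for almost every $t$. This hypothesis places no condition on the semigroup or the target. When $\partial_yf$ is norm continuous in $y$, it is enough that the sum of the velocity set and the linearized reachable set have finite codimension. If, in addition, the adjoint equation has the backward uniqueness property, one costate serves for all of $[0,T)$ (Theorem 4.3).

We then find the possible singular sets. Call $N\subset\mathbb R$ *sparse* if

$$\sum_{k=1}^\infty 2^{-k}\log\frac1{a_{k+1}-a_k}=\infty\qquad\text{for every sequence } a_1<a_2<\cdots\text{ in }N. \tag{1.5}$$

Consider the time optimal problem for $y'=Ay+g(y)+u$, $\|u\|\le1$, in a separable Hilbert space, with $g'$ Lipschitz on bounded sets. Then $\Sigma$ is the set of discontinuities of $\bar u$, and it is sparse (Theorem 5.1). Conversely, every relatively closed sparse subset of $(0,T)$ occurs, already for one fixed linear equation (Theorem 6.2). Such sets have Hausdorff dimension zero but may be uncountable. For time dependent systems every relatively closed null set occurs (Theorem 6.3).

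The relation to earlier work is the following.

(a) The results of [FF], their developments in [LY], [F3], [KRT], and the criteria in [LLZ], [LLZZ] give a multiplier at time $T$ under conditions on the attainable variations and the target. We give up the time $T$, and with it the transversality condition. In exchange, the condition can be placed on the velocities.

(b) For $y'=Ay+u$, $\|u\|\le1$, Fattorini proved the bang-bang property [F1] and a maximum principle for targets in $D(A)$ [F2]. His book [F6] also studies a weak maximum principle, in which the costate is defined only for $t<T$; see [WZ] for linear systems with target zero. Theorem 4.3 is a statement of that type, and we claim no novelty for it in the linear cases treated there. We know of no earlier result covering semilinear equations with both the semigroup and the target arbitrary.

(c) Time optimal controls whose costate vanishes on an initial interval, and others that violate even the weak principle, were constructed in [F5], [F6]. The translation semigroup and the vanishing costates in Section 6 are taken from that work. The characterization (1.5) appears to be new. Its series is that of Brjuno [Br], and it arises here, as in small divisor problems, from a quadratic iteration.

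Our hypotheses do not cover the heat equation with boundary controls, with controls supported in a proper subdomain, or with pointwise bounds on the control.

Like [FF], we first prove a sequence maximum principle by means of Ekeland's theorem and then pass to the limit. Spike variations at the final time already fill out the velocity set. They are of no use in [FF], because the control produced by Ekeland's theorem may differ from $\bar u$ precisely near that time. In Section 3 we produce approximate multipliers at times where the two controls agree. To do this we allow the trajectory a jump and push it forward through infinitely many intervals. Successive corrections on such a sequence of intervals are familiar from null controllability [LR]. Section 4 contains the passage to the limit and applications, and Sections 5 and 6 describe the singular set.

## 2. Trajectories and Their Variations

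All spaces are real. To include parabolic equations with unbounded nonlinear terms, we let the state lie in a separable Banach space $X$ continuously embedded in $E$, with $y^0\in X$. We assume that $S(t)$ restricts to a strongly continuous semigroup in $X$ and that, for some $\alpha\in[0,1)$,

$$\|S(t)x\|_X\le Ct^{-\alpha}\|x\|\qquad(x\in E,\ 0<t\le T). \tag{2.1}$$

The choice $X=E$, $\alpha=0$ is available for every semigroup. Since $X$ is separable, we may give it an equivalent norm that is Gâteaux differentiable away from the origin [DGZ] and satisfies $\|x\|\le\|x\|_X$.

The control set $U$ is a separable metric space, and controls are measurable maps $[0,T]\to U$. They form a complete metric space under

$$d(u,v)=\operatorname{meas}\{t;\ u(t)\ne v(t)\}.$$

We fix one representative of $\bar u$. The maps $f:[0,T]\times X\times U\to E$ and $f_0:[0,T]\times X\times U\to\mathbb R$ are continuous and have Gâteaux derivatives in $y$ that are strongly continuous in $(t,y,u)$. The maps and their derivatives are bounded on $[0,T]\times K\times U$ for each bounded $K\subset X$. Trajectories are mild solutions, continuous in $X$.

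We adjoin the cost to the state as a first coordinate and use bold letters for the enlarged system. Thus $\mathbf f=(f_0,f)$ and $\mathbf S(t)(c,x)=(c,S(t)x)$, and $\bar{\mathbf y}$ is the optimal trajectory starting at $(0,y^0)$. Products of spaces carry the Euclidean combination of the norms.

Given $0\le h<\tau<T$, $\kappa\ge0$, a jump $\mathbf e\in\mathbb R\times X$ and a control $u$, the *broken trajectory* is the solution in $[h,T]$ of

$$\mathbf y(t)=\mathbf S(t-h)(\kappa,y^0)+\chi_{[\tau,T]}(t)\,\mathbf S(t-\tau)\mathbf e+\int_h^t\mathbf S(t-r)\mathbf f(r,y(r),u(r))\,dr. \tag{2.2}$$

Here $y$ is the second coordinate of $\mathbf y$. We put $y=\bar y$ in $[0,h)$.

**Lemma 2.1.** *For each $n\ge1$ there is $\rho\in(0,1/n]$ with the following property. If $h$, $\|\mathbf e\|_X$ and $d(u,\bar u)$ are at most $\rho$, then (2.2) has a solution in $[h,T]$, and $\sup_t\|y(t)-\bar y(t)\|_X\le1/n$. For fixed $h,\kappa,\tau$, the solution depends continuously on $(u,\mathbf e)$, uniformly in $t$.*

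**Proof.** Consider two solutions, for as long as their second coordinates stay within distance $1$ of $\bar y$. By (2.1) and the singular Gronwall inequality [H, Lemma 7.1.1], their difference is bounded by a constant times

$$\|\mathbf y(h)-\tilde{\mathbf y}(h)\|_X+\|\mathbf e-\tilde{\mathbf e}\|_X+d(u,\tilde u)^{1-\alpha}.$$

Since $y$ does not depend on $\kappa$, we may take $\kappa=0$ and compare with $\bar{\mathbf y}$, for which $\bar{\mathbf y}(h)\to(0,y^0)$ as $h\to0$. The resulting bound allows the local solution to be continued up to $T$. ∎

Let $B(t):X\to E$ be strongly measurable, with $\|B(t)\|\le L$. The solution operator $S(t,\sigma;B)$ of $w'=Aw+B(t)w$ is constructed by successive approximations. It has the evolution property, and the variation of constants formula holds. For a constant $M\ge1$ that depends on $B$ only through $L$,

$$\begin{gathered}\|S(t,\sigma;B)x\|\le M\|x\|,\qquad \|S(t,\sigma;B)x\|_X\le M(t-\sigma)^{-\alpha}\|x\|,\\ \|S(t,\sigma;B)x-S(t-\sigma)x\|\le M(t-\sigma)^{1-\alpha}\|x\|.\end{gathered} \tag{2.3}$$

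Two such operators are related by

$$S(t,\sigma;\tilde B)x-S(t,\sigma;B)x=\int_\sigma^tS(t,r;\tilde B)\,(\tilde B(r)-B(r))\,S(r,\sigma;B)x\,dr. \tag{2.4}$$

**Lemma 2.2.** *Let $\|B_n(r)\|\le L$ and $B_n(r)\to B(r)$ strongly for almost every $r$. If $\sigma_n\to\sigma<t$ and $x_n\to x$ in $E$, then $S(t,\sigma_n;B_n)x_n\to S(t,\sigma;B)x$ in $X$.*

**Proof.** By (2.3) we may take $x_n=x$. Let $\sigma'\le\sigma''$ be the numbers $\sigma,\sigma_n$ in increasing order. Then

$$S(t,\sigma';B_n)x-S(t,\sigma'';B_n)x=S(t,\sigma'';B_n)\{S(\sigma'',\sigma';B_n)x-x\},$$

which tends to zero in $X$ by (2.3). So we may also take $\sigma_n=\sigma$. Now apply dominated convergence to (2.4), with majorant $C(t-r)^{-\alpha}(r-\sigma)^{-\alpha}$. ∎

Let $y$ be piecewise continuous and within distance $1$ of $\bar y$, and let $u$ be a control. We write $S(t,\sigma;y,u)$ for the solution operator with $B(r)=\partial_yf(r,y(r),u(r))$, and $\mathbf S(t,\sigma;y,u)$ for its analog in the enlarged system. We fix one $M$ for which (2.3) holds for all these operators. The arguments $y,u$ are omitted when they equal $\bar y,\bar u$.

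The *costate along $(y,u)$* with value $(\mu,z)$ at time $s$ is $\mathbf p(t)=\mathbf S(s,t;y,u)^*(\mu,z)=(\mu,p(t))$. Explicitly,

$$\langle p(t),x\rangle=\langle z,S(s,t;y,u)x\rangle+\mu\int_t^s\partial_yf_0(r,y(r),u(r))\,S(r,t;y,u)x\,dr. \tag{2.5}$$

This is the meaning of (1.3). By (2.3) and Lemma 2.2, costates are weak\* continuous.

**Lemma 2.3.** *Let $\mathbf y$ be a broken trajectory as in Lemma 2.1, with $d(u,\bar u)<\rho$, and let $t>\tau$.*

(a) *Let $\sigma\in(h,t)$, $\sigma\neq\tau$, be a Lebesgue point of $\mathbf f(\cdot,y(\cdot),u(\cdot))$, and let $v\in U$. If $\mathbf y_\lambda$ is obtained by changing $u$ to $v$ in $(\sigma-\lambda,\sigma]$, then*

$$\lambda^{-1}(\mathbf y_\lambda(t)-\mathbf y(t))\to\mathbf S(t,\sigma;y,u)\{\mathbf f(\sigma,y(\sigma),v)-\mathbf f(\sigma,y(\sigma),u(\sigma))\}$$

*in $\mathbb R\times X$ as $\lambda\to0+$.*

(b) *If $\mathbf y_\lambda$ is obtained by changing $\mathbf e$ to $(1-\lambda)\mathbf e$, the same quotient tends to $-\mathbf S(t,\tau;y,u)\mathbf e$.*

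**Proof.** Let $u_\lambda$ be the control of $\mathbf y_\lambda$. Let $\mathbf B_\lambda(r)$ be the average of the derivative of $\mathbf f(r,\cdot,u_\lambda(r))$ over the segment from $\mathbf y(r)$ to $\mathbf y_\lambda(r)$. These operators are uniformly bounded. By Lemma 2.1 they converge strongly, for almost every $r$, to the derivative along $(y,u)$. In case (a),

$$\mathbf y_\lambda(t)-\mathbf y(t)=\int_{\sigma-\lambda}^\sigma\mathbf S(t,r;\mathbf B_\lambda)\{\mathbf f(r,y(r),v)-\mathbf f(r,y(r),u(r))\}\,dr.$$

Replacing the expression in braces by its value at $\sigma$ causes an error $o(\lambda)$, and Lemma 2.2 gives the limit. In case (b) the difference equals $-\lambda\,\mathbf S(t,\tau;\mathbf B_\lambda)\mathbf e$, and Lemma 2.2 applies directly. ∎

## 3. The Sequence Maximum Principle

Let $0<s<T$. Consider a pair $(\mu,z)\in[0,\infty)\times E^*$ of norm $1$, with $\mu=0$ in the time optimal problem. We call it an *approximate multiplier of order $n$ at $s$* if there are a control $u$ and a piecewise continuous function $y$ such that

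$$d(u,\bar u)\le1/n,\qquad\sup_t\|y(t)-\bar y(t)\|_X\le1/n, \tag{3.1}$$

and the costate $\mathbf p$ along $(y,u)$ with $\mathbf p(s)=(\mu,z)$ satisfies

$$\inf_{v\in U}\langle\mathbf p(t),\mathbf f(t,y(t),v)-\mathbf f(t,y(t),u(t))\rangle\ge-1/n\qquad\text{a.e. in }1/n<t<s, \tag{3.2}$$

$$\inf_{v\in U}\langle(\mu,z),\mathbf f(s,y(s),v)-\mathbf f(s,y(s),\bar u(s))\rangle\ge-1/n. \tag{3.3}$$

The essential requirement is (3.3). It holds at the time where the multiplier is normalized, and it involves $\bar u(s)$, which does not depend on $n$. The next theorem needs no assumption of finite codimension.

**Theorem 3.1.** *Let $\bar u$ solve the fixed time problem or the time optimal problem. Then at almost every $s\in(0,T)$ there are approximate multipliers of every order.*

**Proof.** Fix $n$, and let $G$ be the set of times at which there is no approximate multiplier of order $n$. Suppose that $G$ has positive outer measure. We shall construct a control better than $\bar u$.

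The outer measure of $G\cap(0,t)$ is a continuous nonconstant function of $t$. Hence there are times $0<s_1<s_2<\cdots<T$ such that each $G\cap(s_k,s_{k+1})$ has outer measure $m_k>0$. Take $\rho$ from Lemma 2.1, put $\gamma=1/(2Mn)$, and choose $\varepsilon_k>0$ with

$$\varepsilon_k<\gamma m_k,\qquad\sum_k\varepsilon_k<\gamma\rho. \tag{3.4}$$

The function

$$\Phi(c,x)=\max(c,0)^2+\|x\|_X^2$$

is locally Lipschitz and Gâteaux differentiable in $\mathbb R\times X$. The chain rule therefore holds for $\Phi$ along any curve with a one-sided derivative.

All trajectories below start from $(\kappa,y^0)$ at time $h$. In the fixed time problem we take $h=0$ and $\kappa>0$. In the time optimal problem we take $\kappa=0$ and $0<h<\min(\rho,s_1)$. Write $\mathbf y(t,u)$ for the trajectory without a jump. We construct controls $u^k$, equal to $\bar u$ outside $(h,s_k)$, such that $u^1=\bar u$ and

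$$\delta_k:=\Phi(\mathbf y(s_k,u^k)-\bar{\mathbf y}(s_k))^{1/2}\le\varepsilon_k,\qquad d(u^{k+1},u^k)\le\varepsilon_k/\gamma. \tag{3.5}$$

We obtain $\delta_1\le\varepsilon_1$ by taking $\kappa$, respectively $h$, small. These two numbers now remain fixed.

Suppose $u^k$ has been found. If $\delta_k=0$, take $u^{k+1}=u^k$. Otherwise write $\mathbf y(s_k,u^k)-\bar{\mathbf y}(s_k)=(c,x)$ and put

$$\mathbf e=-(\max(c,0),x),\qquad\text{so that}\quad\|\mathbf e\|_X=\delta_k.$$

Let $W$ be the set of pairs $(u,\theta)$ with $0\le\theta\le1$, $d(u,\bar u)\le\rho$ and $u=\bar u$ a.e. outside $(h,s_{k+1})$. It is complete under the distance $\gamma d(u,u')+\frac12\delta_k|\theta-\theta'|$. Let $\mathbf y(t,u,\theta)$ be the broken trajectory with jump $\theta\mathbf e$ at time $s_k$. Define

$$F(u,\theta)=\delta_k\theta+\Lambda\,\Phi(\mathbf y(s_{k+1},u,\theta)-\bar{\mathbf y}(s_{k+1})),\qquad\Lambda=\delta_k/\varepsilon_{k+1}^2.$$

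This function is continuous and nonnegative in $W$. The full jump puts the state on $\bar y$, with accumulated cost no larger than the optimal one. Hence $F(u^k,1)=\delta_k$. Ekeland's principle [E] gives $(u,\theta)\in W$ such that

$$F(u,\theta)+\gamma d(u,u^k)\le\delta_k, \tag{3.6}$$

$$F(u',\theta')\ge F(u,\theta)-\gamma d(u',u)-\tfrac12\delta_k|\theta'-\theta|\qquad((u',\theta')\in W). \tag{3.7}$$

We claim that $\theta=0$.

Let $\mathbf y=\mathbf y(\cdot,u,\theta)$, and let $\boldsymbol\zeta\in\mathbb R\times X^*$ be the derivative of $\Lambda\Phi$ at $\mathbf y(s_{k+1})-\bar{\mathbf y}(s_{k+1})$. For $t<s_{k+1}$, (2.3) shows that

$$\mathbf p(t)=\mathbf S(s_{k+1},t;y,u)^*\boldsymbol\zeta$$

belongs to $\mathbb R\times E^*$. Its first coordinate is a nonnegative constant. In the time optimal problem this constant is zero, because the cost coordinate vanishes identically.

By (3.4)–(3.6) we have $d(u,\bar u)<\rho$, so short spike variations of $u$ stay in $W$. From (3.7) and Lemma 2.3(a),

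$$\inf_{v\in U}\langle\mathbf p(t),\mathbf f(t,y(t),v)-\mathbf f(t,y(t),u(t))\rangle\ge-\gamma\qquad\text{a.e. in }(h,s_{k+1}). \tag{3.8}$$

Suppose $\theta>0$. Take $u'=u$ and $\theta'=(1-\lambda)\theta$ in (3.7), divide by $\lambda\theta$, and use Lemma 2.3(b). The result is

$$-\langle\mathbf p(s_k),\mathbf e\rangle\ge\tfrac12\delta_k.$$

Thus $\|\mathbf p(s_k)\|\ge\frac12$. Since $\mathbf p(s_k)=\mathbf S(s,s_k;y,u)^*\mathbf p(s)$, it follows that

$$\|\mathbf p(s)\|\ge1/(2M)\qquad(s_k<s<s_{k+1}). \tag{3.9}$$

In $(s_k,s_{k+1})$ we have $u^k=\bar u$. By (3.4)–(3.6), the points of this interval where $u\ne\bar u$ or where (3.8) fails form a set of measure less than $m_k$. So some $s\in G\cap(s_k,s_{k+1})$ lies outside that set. By (3.8), (3.9) and $2M\gamma=1/n$, the pair $\mathbf p(s)/\|\mathbf p(s)\|$ is an approximate multiplier of order $n$ at $s$. This contradicts $s\in G$, and the claim follows.

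Put $u^{k+1}=u$. As $\theta=0$, there is no jump, and (3.6) gives $\Lambda\delta_{k+1}^2\le\delta_k$ and $\gamma d(u^{k+1},u^k)\le\delta_k$. The induction is complete.

The sequence $\{u^k\}$ converges to a control $u^\infty$, and the trajectories converge uniformly. With $s_\infty=\lim s_k$, (3.5) yields

$$\Phi(\mathbf y(s_\infty,u^\infty)-\bar{\mathbf y}(s_\infty))=0.$$

Since $u^\infty=\bar u$ after $s_\infty$, the same equality holds at $T$. Thus $u^\infty$ brings the state to $\bar y(T)\in Y$. In the fixed time problem, its cost plus $\kappa$ is at most the optimal cost. In the time optimal problem, $u^\infty(\cdot+h)$ steers $y^0$ to $Y$ in time $T-h$. Either conclusion is impossible, so $G$ is a null set. Taking the union over $n$ finishes the proof. ∎

## 4. Nontriviality of the Multiplier

We say that $\Delta\subset E$ has *finite codimension* if $\overline{\operatorname{conv}}\,\Delta+Q$ has an interior point for some compact set $Q$ (compare [F3]). A bounded subset of a Hilbert space that has finite codimension in the sense of [FF] has this property, with $Q$ a finite-dimensional ball. Define

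$$V(s)=f(s,\bar y(s),U)-f(s,\bar y(s),\bar u(s)),$$

$$R(s)=\left\{\int_0^sS(s,t)\{f(t,\bar y(t),v(t))-f(t,\bar y(t),\bar u(t))\}\,dt;\ v\text{ a control}\right\}.$$

Let $\Gamma$ be the set of $s\in(0,T)$ at which at least one of the following holds:

(I) $V(s)$ has finite codimension.

(II) $V(s)+R(s)$ has finite codimension, and $y\mapsto\partial_yf(t,y,v)$ is continuous in the operator norm for all $t,v$.

For example, let $f=g(t,y)+u$, where $U$ is a bounded subset of $E$ whose closed convex hull has an interior point. Then $\Gamma=(0,T)$.

The last step in the proof of the following convergence principle is the argument of [FF, Lemma 2.2].

**Lemma 4.1.** *Let $s\in\Gamma$, and for each $n$ let $(\mu_n,z_n)$ be an approximate multiplier of order $n$ at $s$. Then every weak\* cluster point $(\mu,z)$ of this sequence is a nonzero multiplier on $[0,s]$.*

**Proof.** Let $y^n,u^n,\mathbf p_n$ be as in (3.1)–(3.3). Pass to a subsequence that converges weak\* to $(\mu,z)$ and has $\sum d(u^n,\bar u)<\infty$. For almost every $t$ we then have $u^n(t)=\bar u(t)$ for large $n$. For such $t<s$ and every $v\in U$, Lemma 2.2 shows that

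$$\mathbf S(s,t;y^n,u^n)\{\mathbf f(t,y^n(t),v)-\mathbf f(t,y^n(t),u^n(t))\}$$

converges in norm to the same expression along $(\bar y,\bar u)$. So (3.2) becomes (1.4) in the limit.

Suppose $(\mu,z)=0$. Then $\mu_n\to0$ and $\|z_n\|\to1$. Put

$$\omega_n(t)=\inf_{\xi\in V(t)}\langle z_n,S(s,t)\xi\rangle\le0\qquad(0<t\le s).$$

These functions are uniformly bounded, and they are measurable because $U$ is separable. Near $\bar y$, the function $f_0$ is bounded and $f$ is Lipschitz in $y$, uniformly in $v$. Hence (3.3) gives $\omega_n(s)\to0$.

In case (II), (2.4) and dominated convergence show that $S(s,t;y^n,u^n)\to S(s,t)$ in the operator norm of $E$. By (2.5), $\|p_n(t)-S(s,t)^*z_n\|\to0$. Then (3.2) gives $\omega_n(t)\to0$ a.e., and so $\int_0^s\omega_n\,dt\to0$.

Let $\Delta=V(s)$ in case (I) and $\Delta=V(s)+R(s)$ in case (II). We have shown that $\langle z_n,\xi\rangle\ge-o(1)$ uniformly for $\xi\in\overline{\operatorname{conv}}\,\Delta$. Also $z_n\to0$ uniformly on compact sets. If $\overline{\operatorname{conv}}\,\Delta+Q$ contains the ball of center $x$ and radius $r>0$, it follows that

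$$\langle z_n,x\rangle-r\|z_n\|\ge-o(1).$$

The left side tends to $-r$, a contradiction. ∎

**Theorem 4.2.** *Under the assumptions of Section 2, let $\bar u$ solve the fixed time problem or the time optimal problem, with any target set. Then for almost every $s\in\Gamma$ there is a nonzero multiplier on $[0,s]$. The singular set $\Sigma$ is closed in $(0,T)$, and $\Sigma\cap\Gamma$ has measure zero.*

*In particular, if $f(t,\bar y(t),U)$ has finite codimension for almost every $t$, then $\Sigma$ has measure zero, and every $s\in(0,T)\setminus\Sigma$ admits a nonzero multiplier on $[0,s]$.*

**Proof.** The first assertion follows from Theorem 3.1 and Lemma 4.1. A costate that is nonzero at one time is nonzero at all nearby times of its interval, by weak\* continuity. Hence the regular set is open. For the same reason, if there is a nonzero multiplier on $[0,s]$, some interval $(s-\varepsilon,s)$ consists of regular points. Only countably many points of $\Sigma$ can be right endpoints of such intervals, so $\Sigma\cap\Gamma$ is null. Finally, if $s$ is regular, the pair $(\mu,p(s))$ in the definition is a nonzero multiplier on $[0,s]$. ∎

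Different parts of the regular set may require different costates, as Section 6 shows. Backward uniqueness rules this out.

**Theorem 4.3.** *In Theorem 4.2, suppose that $\Gamma$ contains almost all of some interval $(t_0,T)$, and that $S(t,\sigma)$ has dense range in $E$ for $0\le\sigma<t<T$. Then there are $\mu\ge0$, with $\mu=0$ in the time optimal problem, and a solution $p$ of the adjoint equation in $[0,T)$ such that (1.4) holds a.e. in $(0,T)$ and*

$$(\mu,p(t))\ne0\qquad(0\le t<T).$$

**Proof.** By (2.5) and the density assumption, $\mathbf S(t,\sigma)^*$ is injective. Choose $s_n\uparrow T$ and nonzero multipliers on $[0,s_n]$. Their costates $\mathbf p_n$ vanish nowhere. Let $\Gamma'$ be the set of $s\in\Gamma$ at which (1.4) holds for every $\mathbf p_n$ with $s_n>s$. It contains almost all of $(t_0,T)$.

For $s\in\Gamma'$, the pair $\mathbf p_n(s)/\|\mathbf p_n(s)\|$ is an approximate multiplier of every order at $s$, with $y=\bar y$ and $u=\bar u$. By Lemma 4.1, the weak\* cluster points of these pairs are nonzero.

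Fix $\tau\in\Gamma'$ and normalize so that $\|\mathbf p_n(\tau)\|=1$ for large $n$. Let $s\in\Gamma'$, $s>\tau$. If $\|\mathbf p_n(s)\|$ were unbounded, one of the cluster points just considered would lie in the kernel of $\mathbf S(s,\tau)^*$, which is impossible. So $\{\mathbf p_n(s)\}$ is bounded.

A diagonal subsequence therefore converges weak\* at a sequence of times tending to $T$, and hence at every $t<T$. The limit $\mathbf p$ is a costate and satisfies (1.4) a.e. It is nonzero at $\tau$, and so it is nonzero everywhere. ∎

**Example 4.4 (Navier–Stokes equations).** Let $\Omega$ be a smooth bounded domain in dimension $2$ or $3$. Let $E$ be the usual space of solenoidal $L^2$ fields, $P$ the projection onto $E$, and $A=P\Delta$ with Dirichlet conditions. Take $X=D((-A)^\alpha)$ with $\frac34<\alpha<1$, so that $X\subset L^\infty\cap H_0^1$. Put

$$f(y,u)=-P(y\cdot\nabla)y+u,$$

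where $U\subset E$ is bounded and its closed convex hull has an interior point. The assumptions of Section 2 on $S$ and $f$ hold, and $\Gamma=(0,T)$.

Integration by parts gives $\|\partial_yf(\bar y)^*p\|\le C\|\bar y\|_\infty\|\nabla p\|$. Thus $p(t)=S(s,t)^*z$ is, for $t<s$, a strong solution of

$$\|p'+Ap\|\le C\|(-A)^{1/2}p\|.$$

Such a solution vanishes identically if it vanishes at one time [BT]. So $S(s,t)$ has dense range, and Theorem 4.3 applies to every control that is optimal among those with solutions continuous in $X$. If $U$ is the unit ball, every such time optimal control equals $-p/\|p\|$ a.e. in $(0,T)$. No condition on the target is needed; compare [B].

**Example 4.5 (partial control).** Let $X=E=E_1\times E_2$, $S=S_1\oplus S_2$, and

$$f(y,u)=g(y)+(Bu_1,u_2),\qquad\|u_1\|\le1,\quad\|u_2\|\le1.$$

Here $B$ is a bounded operator from a separable Banach space into $E_1$. The map $g$ is of class $C^1$, and its derivative is compact at each point and bounded on bounded sets. Suppose the vectors $\int_0^sS_1(s-t)Bv(t)\,dt$ with $\|v(t)\|\le1$ cover a ball of $E_1$, as for an exactly controllable wave equation. The semigroup $S_2$ is arbitrary.

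The vectors $\int_0^s\{S(s,t)-S(s-t)\}\xi(t)\,dt$ with $\xi(t)\in V(t)$ have the form $\int_0^sS(s-r)g'(\bar y(r))w(r)\,dr$ with $w$ uniformly bounded. They therefore lie in a compact set $Q$. Then $R(s)-Q$ contains a ball of $E_1\times\{0\}$, and $V(s)$ contains a ball of $\{0\}\times E_2$. So (II) holds, although neither $V(s)$ nor $R(s)$ need have finite codimension.

**Remark 4.6.** Some hypothesis like (I) or (II) is needed, as a classical type of example shows. In $\ell^2$, let $y'=u$, $y^0=0$, $|u_k|\le1/k$, and take as target the point $b$ with $b_k=(1-1/k)/k$. The constant control $b$ is time optimal, with $T=1$. No nonzero functional attains its minimum over $U$ at $b$, so $\Sigma=(0,1)$.

## 5. Time Optimal Controls: the Set of Discontinuities

In this section $X=E$ is a separable Hilbert space, the semigroup is arbitrary, and

$$y'=Ay+g(y)+u,\qquad\|u(t)\|\le1. \tag{5.1}$$

The map $g:E\to E$ has a Fréchet derivative that is Lipschitz on bounded sets. By Theorem 4.2, the singular set of a time optimal control has measure zero. It is in fact much smaller.

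**Theorem 5.1.** *Let $\bar u$ be time optimal for (5.1), with any target set.*

(a) *The control $\bar u$ has a representative that is continuous and of norm $1$ in $(0,T)\setminus\Sigma$. No representative is continuous at a point of $\Sigma$.*

(b) *The set $\Sigma$ is sparse.*

**Proof.** (a) By (2.4), a costate satisfies

$$p(t)=S(s-t)^*z+\int_t^sS(r-t)^*g'(\bar y(r))^*p(r)\,dr.$$

The adjoint semigroup is strongly continuous, so $p$ is norm continuous. Near a regular point, (1.4) says that $\bar u=-p/\|p\|$ a.e. This gives the continuous representative, which we use from now on.

Let $a\in\Sigma$, and let $t>a$ be regular, with costate $p$. Since $a$ is singular, $S(t,a)^*p(t)=p(a)=0$. Therefore

$$\langle\bar u(t),S(t,a)x\rangle=0\qquad(x\in E,\ a\in\Sigma,\ t>a\text{ regular}). \tag{5.2}$$

As $t\downarrow a$ we have $S(t,a)x\to x$. So $\bar u(t)\to0$ weakly along the regular set, which has full measure. Since $\|\bar u(t)\|=1$ there, no representative has a norm limit at $a$.

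(b) Suppose $a_1<a_2<\cdots$ lie in $\Sigma$ and

$$\sum_k2^{-k}\log(1/\ell_k)<\infty,\qquad\ell_k=a_{k+1}-a_k. \tag{5.3}$$

By (5.2), an error present at time $a_k$ can be corrected in directions tangent to the unit sphere of controls, leaving only a quadratic remainder. We make this precise.

Let a trajectory have the value $\bar y(a_k)+e_k$ at time $a_k$. In $(a_k,a_{k+1})$ put

$$v(t)=-\ell_k^{-1}S(t,a_k)e_k,\qquad u(t)=\frac{\bar u(t)+v(t)}{(1+\|v(t)\|^2)^{1/2}}.$$

By (5.2), $\|u(t)\|=1$ a.e., and

$$\|u-\bar u-v\|=(1+\|v\|^2)^{1/2}-1\le\min(\|v\|,\|v\|^2). \tag{5.4}$$

In particular, the integral of $\|u-\bar u\|$ over the interval is at most $2M\|e_k\|$. By Gronwall's inequality there are $\varepsilon,C>0$, independent of $k$, such that for $\|e_k\|\le\varepsilon$ the trajectory exists in $[a_k,a_{k+1}]$ and $w=y-\bar y$ satisfies $\|w\|\le C\|e_k\|$.

We have

$$\int_{a_k}^{a_{k+1}}S(a_{k+1},t)v(t)\,dt=-S(a_{k+1},a_k)e_k.$$

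Hence the new error $e_{k+1}=w(a_{k+1})$ equals

$$\int_{a_k}^{a_{k+1}}S(a_{k+1},t)\{u-\bar u-v+g(\bar y+w)-g(\bar y)-g'(\bar y)w\}\,dt.$$

Using (5.4), the Lipschitz bound on $g'$ and $\ell_k\le T$, we obtain

$$\|e_{k+1}\|\le K\|e_k\|^2/\ell_k, \tag{5.5}$$

with $K$ independent of $k$.

Define

$$\rho_k=\prod_{j\ge k}(\ell_j/K)^{2^{k-1-j}}.$$

These numbers are positive by (5.3), and $\rho_{k+1}=K\rho_k^2/\ell_k$. The exponents add up to $1$, so $\rho_k\le\sup_{j\ge k}\ell_j/K\to0$. Fix $m$ such that $\rho_k\le\varepsilon$ for $k\ge m$. If $\|e_m\|\le\rho_m$, then (5.5) gives $\|e_k\|\le\rho_k$ for all $k\ge m$. The resulting trajectory joins $\bar y$ at the time $\lim a_k\le T$.

Now start from $y^0$ at a small time $h>0$ and use $\bar u$ until $a_m$. The error at $a_m$ is at most $\rho_m$ if $h$ is small. Join $\bar y$ as above, and follow it until $T$. This reaches the target in time $T-h$, contrary to optimality. ∎

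**Corollary 5.2.** *A relatively closed sparse subset of $(0,T)$, and in particular the set $\Sigma$ of Theorem 5.1, has Hausdorff measure zero for the gauge*

$$\varphi_\beta(r)=(\log\log(1/r))^{-\beta},\qquad\beta>1.$$

*Consequently it has Hausdorff dimension zero.*

**Proof.** Otherwise some compact subset has positive measure for this gauge. By Frostman's lemma [C, Chapter II], it carries a probability measure $\nu$ with $\nu(J)\le C\varphi_\beta(|J|)$ for all short intervals $J$. This measure has no atoms. Fix $1<q<\beta$ and a small $c>0$, and choose $a_1<a_2<\cdots$ in the support of $\nu$ with $\nu([a_k,a_{k+1}])=ck^{-q}$. For large $k$,

$$\log\frac1{a_{k+1}-a_k}\le\exp(C'k^{q/\beta}).$$

So the series in (1.5) converges, a contradiction. ∎

## 6. Controls with a Prescribed Singular Set

Let $E=L^2(0,\infty)$, and let $S(t)$ be right translation: $(S(t)y)(x)$ equals $y(x-t)$ for $x>t$ and zero otherwise. Consider

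$$y'=Ay+\eta(t)u,\qquad y(0)=0,\qquad\|u(t)\|\le1. \tag{6.1}$$

**Lemma 6.1.** *Let $N$ be a relatively closed null subset of $(0,T)$. Let $\eta\ge0$ be continuous in $[0,T]$ and positive in $(0,T)\setminus N$, and put $\psi(t)=\int_0^t\eta$. Assume that $\psi(N)$ is sparse. Then there is a control $\bar u$, of norm $1$ a.e., with the following properties.*

(a) *No other control reaches $\bar y(T)$ at time $T$.*

(b) *For the cost $f_0=\|u\|^2$ the singular set of $\bar u$ is $N$. The same is true if only multipliers with $\mu=0$ are admitted.*

**Proof.** At time $t$, identify $E$ with the subspace $L^2(-\infty,t)$ of $L^2(\mathbb R)$ by using the variable $t-x$. The semigroup becomes the inclusion of these subspaces. Controls satisfy $u(t)\in L^2(-\infty,t)$, trajectories are $y(t)=\int_0^t\eta u\,dr$, and costates are $p(t)=z\chi_{(-\infty,t)}$.

For each component $I=(a,b)$ of $(0,T)\setminus N$ define

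$$z_I=\sqrt\eta\,\chi_I,\qquad\bar u(t)=\frac{\sqrt\eta\,\chi_{(a,t)}}{(\psi(t)-\psi(a))^{1/2}}\quad(t\in I).$$

(a) Let $\bar u+w$ be a control with the same endpoint. Then

$$\int_0^T\eta w\,dt=0,\qquad\|w\|\le2,\qquad\|w\|^2\le-2\langle\bar u,w\rangle.$$

Put $D(t)=\int_t^T\eta\|w\|\,dr$. We must show that $D(0)=0$.

Fix $I=(a,b)$, and let $\ell=\psi(b)-\psi(a)=\|z_I\|^2$. The product $\langle z_I,w(t)\rangle$ vanishes for $t<a$. In $I$ it equals $(\psi(t)-\psi(a))^{1/2}\langle\bar u(t),w(t)\rangle$. Therefore

$$\int_I\eta\,(\psi-\psi(a))^{1/2}\|w\|^2dt\le-2\int_0^b\eta\langle z_I,w\rangle\,dt=2\int_b^T\eta\langle z_I,w\rangle\,dt\le2\sqrt\ell\,D(b).$$

Since $\int_I\eta\,(\psi-\psi(a))^{-1/2}dt=2\sqrt\ell$, the Cauchy–Schwarz inequality gives

$$(D(a)-D(b))^2\le4(\psi(b)-\psi(a))\,D(b). \tag{6.2}$$

Let $\bar N=N\cup\{0,T\}$. We claim that for each $c\in\bar N$ with $D(c)>0$ there is $c'\in\bar N$, $c'>c$, such that

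$$D(c)^2\le64\,(\psi(c')-\psi(c))\,D(c'). \tag{6.3}$$

Choose $t>c$ with $D(t)=D(c)/2$, and let $a$ be the last point of $\bar N$ in $[c,t]$.

If $D(a)\le\frac34D(c)$, take $c'=a$. Then $D(c')\ge D(c)/2$, and $\|w\|\le2$ gives $\psi(c')-\psi(c)\ge D(c)/8$. So (6.3) holds.

If $D(a)>\frac34D(c)$, then $t$ lies in a component $(a,b)$ with $D(a)-D(b)\ge D(c)/4$. Now (6.2) gives (6.3) with $c'=b$. This proves the claim.

In (6.3) we necessarily have $D(c')>0$, so $c'\in N$ and the step can be repeated. If $D(0)>0$, we obtain a sequence $a_1<a_2<\cdots$ in $N$ whose consecutive terms satisfy (6.3). Taking logarithms, we get a telescoping sum:

$$\sum_{k=1}^m2^{-k}\log\frac1{\psi(a_{k+1})-\psi(a_k)}\le\log64+2^{-m}\log D(a_{m+1})-\log D(a_1).$$

The right side is bounded above. This contradicts the sparseness of $\psi(N)$, so $D(0)=0$.

(b) For $I=(a,b)$, the pair $(0,-z_I)$ is a multiplier on $[0,b]$, and its costate is nonzero in $I$. So the points outside $N$ are regular.

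Let $c\in N$, and let $(\mu,z)$ be a multiplier on $[0,s]$ with $s>c$. For almost every $t<s$, the unit vector $\bar u(t)$ minimizes $\mu\|v\|^2+\eta(t)\langle p(t),v\rangle$ over the unit ball. Comparison with other unit vectors and with $v=0$ gives

$$p(t)=-\|p(t)\|\,\bar u(t),\qquad\mu\le\eta(t)\|p(t)\|.$$

For almost every $t>c$, the function $\bar u(t)$ vanishes in $(-\infty,c)$. The first relation therefore shows that $z$ vanishes there. Hence $p=0$ in $[0,c]$, and the second relation gives $\mu=0$. Thus $c$ is singular. ∎

**Theorem 6.2.** *For $N\subset(0,T)$ the following are equivalent.*

(a) *The set $N$ is relatively closed and sparse.*

(b) *The set $N$ is the singular set, and so the set of essential discontinuities, of a time optimal control with optimal time $T$ for some system (5.1) satisfying the assumptions of Section 5.*

(c) *Statement* (b) *holds for the system (6.1) with $\eta=1$ and a point target.*

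**Proof.** Clearly (c) implies (b). Theorems 4.2 and 5.1 show that (b) implies (a).

Assume (a). By Corollary 5.2, $N$ is null, so Lemma 6.1 applies with $\eta=1$. Suppose that some control reaches $\bar y(T)$ at a time $T'<T$. Preceding it by the zero control for a time $T-T'$, we reach $\bar y(T)$ at time $T$ with a control different from $\bar u$. This contradicts Lemma 6.1(a). So $\bar u$ is time optimal, and (c) follows from Lemma 6.1(b). ∎

For instance, a time optimal control of (5.1) cannot be discontinuous at all the times $T-2^{-k}$ with $k$ large. It can be discontinuous at all the times $T-\exp(-2^k)$ with $k$ large, or along any decreasing sequence in $(0,T)$.

For general systems, the conclusion of Theorem 4.2 cannot be improved.

**Theorem 6.3.** *Every relatively closed null set $N\subset(0,T)$ is the singular set of an optimal control for a fixed time problem of the form (6.1), with $\eta$ continuous, cost $f_0=\|u\|^2$ and a point target, whose velocity sets are balls of positive radius for almost every $t$.*

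**Proof.** Number the components of $(0,T)\setminus N$ as $I_1,I_2,\dots$. Put $\eta(t)=c_j\operatorname{dist}(t,\partial I_j)$ in $I_j$ and $\eta=0$ elsewhere. Here $c_j\in(0,1]$ is so small that $\int_{I_j}\eta\le\exp(-3^j)$.

Let $a_1<a_2<\cdots$ lie in $N$. For each $k$, one of the intervals $(a_i,a_{i+1})$, $i\le k$, contains none of $I_1,\dots,I_{k-1}$. For that $i$ we have $\psi(a_{i+1})-\psi(a_i)\le2\exp(-3^k)$, and so

$$2^{-i}\log\frac1{\psi(a_{i+1})-\psi(a_i)}\ge2^{-k}(3^k-\log2).$$

The terms of the series are thus unbounded, and only finitely many are negative. Hence $\psi(N)$ is sparse. The control of Lemma 6.1 is optimal for the target $\{\bar y(T)\}$, being the only one that reaches it. ∎

**Remark 6.4.** The range $\beta>1$ in Corollary 5.2 is sharp. Let $N\subset(0,1)$ be a compact null set whose gaps are ordered like those of the ternary Cantor set and, numbered generation by generation, have lengths $\exp(-3^j)$. The preceding argument shows that $N$ is sparse. By Theorem 6.2, it is the set of discontinuities of a time optimal control.

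Let $\nu$ give mass $2^{-m}$ to each of the $2^m$ pieces of generation $m$. An interval $J$ with $\nu(J)>2^{1-m}$ contains one of these pieces, and hence a gap of index less than $2^{m+1}$. So $\log\log(1/|J|)\le2^{m+1}\log3$. Taking the least such $m$ gives $\nu(J)\le(8\log3)\,\varphi_1(|J|)$ for short intervals $J$. Thus $N$ has positive Hausdorff measure for the gauge $\varphi_1$.

## References

[B] V. Barbu, The time optimal control of Navier–Stokes equations, *Systems Control Lett.*, **30** (1997), 93–100.

[BT] C. Bardos and L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, *Arch. Rational Mech. Anal.*, **50** (1973), 10–25.

[Br] A. D. Brjuno, Analytical form of differential equations, *Trans. Moscow Math. Soc.*, **25** (1971), 131–288.

[C] L. Carleson, *Selected Problems on Exceptional Sets*, Van Nostrand, Princeton, NJ, 1967.

[DGZ] R. Deville, G. Godefroy, and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, Harlow, 1993.

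[E] I. Ekeland, Nonconvex minimization problems, *Bull. Amer. Math. Soc. (N.S.)*, **1** (1979), 443–474.

[F1] H. O. Fattorini, Time-optimal control of solutions of operational differential equations, *SIAM J. Control*, **2** (1964), 54–59.

[F2] H. O. Fattorini, The time-optimal control problem in Banach spaces, *Appl. Math. Optim.*, **1** (1974), 163–188.

[F3] H. O. Fattorini, *Infinite Dimensional Optimization and Control Theory*, Cambridge University Press, Cambridge, 1999.

[F4] H. O. Fattorini, Existence of singular extremals and singular functionals in reachable spaces, *J. Evol. Equ.*, **1** (2001), 325–347.

[F5] H. O. Fattorini, Vanishing of the costate in Pontryagin's maximum principle and singular time optimal controls, *J. Evol. Equ.*, **4** (2004), 99–123.

[F6] H. O. Fattorini, *Infinite Dimensional Linear Control Systems: The Time Optimal and Norm Optimal Problems*, Elsevier, Amsterdam, 2005.

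[FF] H. O. Fattorini and H. Frankowska, Necessary conditions for infinite-dimensional control problems, *Math. Control Signals Systems*, **4** (1991), 41–67.

[H] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics, Vol. 840, Springer-Verlag, Berlin, 1981.

[KRT] M. I. Krastanov, N. K. Ribarska, and Ts. Y. Tsachev, A Pontryagin maximum principle for infinite-dimensional problems, *SIAM J. Control Optim.*, **49** (2011), 2155–2182.

[LR] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations*, **20** (1995), 335–356.

[LY] X. Li and J. Yong, *Optimal Control Theory for Infinite Dimensional Systems*, Birkhäuser, Boston, 1995.

[LLZ] X. Liu, Q. Lü, and X. Zhang, Finite codimensional controllability, and optimal control problems with endpoint state constraints, arXiv:1810.01334.

[LLZZ] X. Liu, Q. Lü, H. Zhang, and X. Zhang, Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems, arXiv:2102.00652.

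[WZ] G. Wang and Y. Zhang, Decompositions and bang-bang properties, arXiv:1603.05362.
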